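\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}

\title{Beyond consistency: The sample complexity of learning\\causal representations from few environments}
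\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many samples are needed to learn a linear causal representation from unknown multi-node knockout interventions. In this model, \citet{lee2026} estimate the decoder at a root-$n$ rate and recover a latent graph with $d$ nodes and edge weights of size at least $a$ from $n\gtrsim d^2\log(pn)/a^2$ samples in $\R^p$. We show that the decoder, the intervention targets and the graph can all be recovered \emph{exactly}, with probability $1-\delta$, from
\[
n\asymp d+\frac{\log(d/\delta)}{a^2(a+\gamma)^2}
\]
samples in total, spread over $O(\log d)$ environments with random targets. Here $\gamma\ge0$ is the separation between the noise variance ratios of adjacent nodes. No design and no estimator can use fewer samples. We need neither distinct variance ratios nor a well-conditioned decoder, and we allow dense, unfaithful graphs and arbitrary sub-Gaussian noise. For equal sample sizes and a worst-case separating design with $K\asymp\log d$ environments, the sample complexity is larger by a factor of order exactly $K$.
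\end{abstract}

\section{Introduction}

Causal representation learning \citep[CRL,][]{scholkopf2021} aims to explain high-dimensional measurements by a small number of latent variables and the causal relations among them. A single distribution rarely determines these objects, but data from several interventional environments often does, and many such identifiability theorems are now available. An experimenter also has to decide how much data to collect, and far less is known about this.

\citet{lee2026} gave finite-sample guarantees for the linear model
\begin{align}\label{eq:model}
X=BZ,\qquad Z=A^TZ+\nu,\qquad B\in\R^{p\times d},\quad A\in\R^{d\times d}.
\end{align}
The coordinates of $\nu$ are independent, the support of $A$ is a directed acyclic graph (DAG) $\gr$, and only $X$ is observed. Each of $K\lesssim\log d$ environments sets an unknown group of latent variables to zero, and data is available under two noise regimes. Their main theorem assumes that the $d$ ratios of noise variances between the regimes are distinct and that the decoder $B$ is not too ill-conditioned. It bounds the error per column of $B$ by a multiple of $\sqrt{r\log(pn)/n}$, where $r\le d$ is the largest number of untargeted nodes. It also recovers $\gr$ when the smallest edge weight $a$ satisfies
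\begin{align}\label{eq:old}
n\gtrsim \frac{d^2\log(pn)}{a^2}.
\end{align}
The order of $K$ cannot be improved. This leaves the other half of the budget: \emph{What is the smallest number of samples $n$ that suffices?}

We answer this question. Suppose the variance ratios of adjacent nodes differ by at least $\gamma$, where $\gamma=0$ is allowed, and put
\begin{align}\label{eq:nstar}
\Delta:=a(a+\gamma),\qquad n^*:=d+\frac{\log(d/\delta)}{\Delta^2}.
\end{align}
Our results are as follows.
\begin{enumerate}
\item \emph{The decoder can be recovered with no error}, whatever its condition number. With random targets, $O(d)$ samples in total suffice. Each interventional environment then has only $O(d/\log d)$ samples, too few even to span its own support.
\item \emph{The graph can be recovered from $O(n^*)$ samples} with random targets, and from $O(Kn^*)$ samples under every design allowed by \citet{lee2026}. For fixed $\gamma>0$ we have $n^*\asymp d+\log(d/\delta)/a^2$, so the factor $d^2$ in \eqref{eq:old} becomes an additive $d$. For $\gamma=0$, where the earlier theorem does not apply, $a^{-2}$ becomes $a^{-4}$.
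\item \emph{Both sample sizes are optimal.} Order $n^*$ is necessary even with Gaussian noise, known targets and arbitrarily many environments. Order $Kn^*$ is necessary for the worst design with equal sample sizes.
\end{enumerate}
The first result is possible because \eqref{eq:model} has no measurement noise. Most of the work lies in the second. We construct a score that vanishes at the sinks of $\gr$ and is at least of order $\Delta$ at all other nodes. We then show that it can be estimated at a nearly dimension-free rate from a sample of size proportional to $d$.

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, $e_j$ for the coordinate vectors, and $\supp(v)$ for the set of nonzero coordinates of $v$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\norm{\cdot}_{\psi_2}$ is the sub-Gaussian norm \citep{vershynin2018}. The symbols $\preceq$, $W^\dagger$ and $W_{VV}$ denote the semidefinite order, the pseudoinverse and a principal submatrix. In our results, the constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on the parameters $\psi,\kappa$ of Section~\ref{sec:model}, unless stated otherwise. Throughout, $p\ge d\ge3$ and $0<\delta\le1/4$.

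\subsection{Related work}

We draw on work in CRL, in the estimation of linear causal models, and in the analysis of factor models and random matrices.

\subsubsection{Causal representation learning}

Identifiability under linear mixing was established for single-node interventions by \citet{squires2023} and \citet{ahuja2023}, and for unknown multi-node stochastic interventions by \citet{varici2024}. \citet{bing2024} identify the representations from multi-node do-interventions, using the principle that the true coordinates have zero variance as often as possible. Our first stage is a finite-sample form of that principle. \citet{cao2026} obtain nonlinear identifiability from logarithmically many environments when each unit is observed before and after the intervention. Their finite-sample result uses such pairs and one environment per node. \citet{acarturk2024} give sample complexity bounds for single-node interventions, which also require $\Omega(d)$ environments. For the model studied here, \citet{lee2026} is the closest work and the best previous result that we know of.

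\subsubsection{Linear causal models}

When $Z$ is observed, minimax rates are known for sparse equal-variance DAGs \citep{gao2022}. Near-optimal rates are known for sparse models under randomized interventions with known targets \citep{hutter2020}. A knockout injects no randomness whose effect could be traced downstream, which is why we find the slower rate $a^{-4}$ at $\gamma=0$. Separating systems of interventions are studied by \citet{hyttinen2013}, and \citet{ouyang2026} identify an observed DAG from the precision matrices of logarithmically many stochastic interventions.

Our second stage uses three known ideas. Removing sinks by means of the diagonal of the precision matrix appears in \citet{ghoshal2018}. Invariance of regressions across environments is used by \citet{peters2016} and \citet{ghassami2017}. Estimating a squared norm by inner products of independent estimates is standard in two-sample testing \citep{chen2010}. What we add is a combination whose margin has the optimal order for every DAG.

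\subsubsection{Factor models and random matrices}

Selecting a basis greedily from the sparsest vectors in the row space of the data comes from dictionary learning \citep{spielman2012}. Our Lemma~\ref{lem:pool} is a deterministic equivalent for an inverse sample covariance matrix, and its proof follows the classical leave-one-out method \citep{bai2010}. See \citet{bloemendal2014} for isotropic laws and \citet{louart2021} for observations with unequal covariances. We prove the version we need in full, since the optimal rate requires a sub-Gaussian tail with no additional logarithms.

\section{Model}\label{sec:model}

We describe the data and the assumptions, and then record what is identifiable.

\subsection{Model and assumptions}

The decoder $B$ has full column rank, and $\gr$ has an edge $i\to j$ when $a_{ij}\ne0$. Environment $k\in\{0,\dots,K\}$ has an unknown target set $I(k)\subseteq[d]$, with $I(0)=\emptyset$. Nodes in $S(k):=[d]\setminus I(k)$ are called \emph{active}. In environment $k$ and noise regime $\ell\in\{1,2\}$ we observe $n_{k,\ell}$ independent copies of $X^{(k),\ell}=BZ^{(k),\ell}$, where
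\begin{align}\label{eq:sem}
Z_j^{(k),\ell}=\begin{cases}\sum_i a_{ij}Z_i^{(k),\ell}+\nu_j^{(k),\ell},& j\in S(k),\\ 0,& j\in I(k).\end{cases}
\end{align}
The noise variables are independent and centered, with $\var(\nu_j^{(k),\ell})=\sigma_{j,\ell}>0$. Thus an intervention leaves the noise variances of the other nodes unchanged; Remark~\ref{rem:drift} relaxes this. Write
\[
n=\sum_{k,\ell}n_{k,\ell},\qquad \Sigma^{(k),\ell}=\cov(Z^{(k),\ell}),\qquad \rho_j=\frac{\sigma_{j,1}}{\sigma_{j,2}},\qquad T_j=\{k:j\in I(k)\}.
\]

A \emph{design} consists of the target sets and the sample sizes. It is \emph{strongly separating} if $T_j\setminus T_i\neq\emptyset$ for all $i\ne j$. For a set $T$ of environments let $n(T)=\sum_{k\in T}n_{k,1}$, and define the \emph{effective sample size}
\begin{align}\label{eq:m}
m:=\min\Big\{n_{0,1},\ n_{0,2},\ \min_{i\ne j}n(T_j\setminus T_i)\Big\}.
\end{align}
A strongly separating design with $n_{k,\ell}\asymp n/K$ has $m\gtrsim n/K$. We use the second regime only at $k=0$. If there is no second regime, split the observational sample in two and take $\gamma=0$ below.

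Our bounds involve parameters $\psi,\kappa,\Lambda\ge1$, $a\in(0,1/2]$ and $\gamma\in[0,1/2]$:
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\norm{\nu_j^{(k),\ell}}_{\psi_2}\le\psi\sqrt{\sigma_{j,\ell}}$ for all $k,\ell$ and $j\in S(k)$.
\item\label{B2} The eigenvalues of $\Sigma^{(0),1}$ and $\Sigma^{(0),2}$ lie in $[1/\kappa,\kappa]$, and $\Sigma^{(k),1}\preceq\Lambda\Sigma^{(0),1}$ for all $k$.
\item\label{B3} Every edge $i\to j$ has $|a_{ij}|\ge a$ and $|\rho_i-\rho_j|\ge\gamma$.
\end{enumerate}

\citet{lee2026} also assume sub-Gaussian data, strong separation and bounded eigenvalues of $\Sigma^{(0),\ell}$. Their bounds depend on the ratio $\lambda^+/\lambda^-$ of the largest to the smallest nonzero eigenvalue among the matrices $\cov(X^{(k),\ell})$. One can always take $\Lambda=\lambda^+/\lambda^-$, because
\[
\cov(X^{(k),1})\preceq\lambda^+BB^\dagger\preceq(\lambda^+/\lambda^-)\cov(X^{(0),1}).
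\]
We drop their condition (A2), that all $\rho_j$ be distinct, and their condition (A3), which bounds the condition number of $B$. Since $\gamma$ concerns adjacent nodes only, it can remain constant as $d$ grows.

\subsection{Identifiability}

The second noise regime can make estimation faster, but it is not needed for identifiability.

\begin{prop}\label{prop:id}
For a strongly separating design, the matrices $\cov(X^{(k),1})$, $0\le k\le K$, determine $B$, the sets $I(k)$ and $\gr$, up to scaling the columns of $B$ and one common relabeling of the nodes.
\end{prop}

We say that an estimator recovers these objects \emph{exactly} if it returns them up to the same ambiguities. It then also recovers the representations $Z=B^\dagger X$. All proofs are in the appendix.

\section{Estimation}\label{sec:est}

This section explains the two stages of the method at the population level. The sample versions follow in Section~\ref{sec:stat}.

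\subsection{Recovering the decoder and the intervention targets}

Identify a linear functional $f$ on $\col(B)$ with the vector $v\in\R^d$ for which $f(Bz)=v^Tz$. The active coordinates of $Z^{(k),1}$ are an invertible linear image of their noise variables, so
\begin{align}\label{eq:null}
f(X^{(k),1})=0\text{ almost surely}\iff\supp(v)\subseteq I(k).
\end{align}
Hence $e_j$ vanishes on the environments in $T_j$. A functional that involves both $Z_j$ and $Z_i$ vanishes at most on $T_j\cap T_i$, and so loses at least $m$ observations compared with $e_j$. We therefore look for a basis of functionals that vanish as often as possible. Its dual basis gives the columns of $B$, and its zeros give the targets.

\citet{lee2026} intersect the supports of the environments, which requires learning each support. The kernel of $e_j$ is instead the \emph{sum} of the supports over $T_j$, and a sum can be learned from pooled data.

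\subsection{Learning the latent causal graph}

Call $V\subseteq[d]$ \emph{ancestral} if it contains the parents of its members. A \emph{sink} of $V$ is a node of $V$ with no child in $V$. Removing a sink leaves an ancestral set, so it suffices to recognize a sink and find its parents.

Fix an ancestral set $V$ with $|V|\ge2$ and a node $i\in V$. Let $\Theta^\ell=(\Sigma^{(0),\ell}_{VV})^{-1}$ and
\begin{align}\label{eq:u}
u:=\Theta^1_{ii}\,\Theta^2e_i-\Theta^2_{ii}\,\Theta^1e_i.
\end{align}
Up to a scalar, $u$ is the change between the two regimes in the coefficients of the regression of $Z_i$ on $Z_{V\setminus\{i\}}$. For $j\in V\setminus\{i\}$, let $\Theta^{ij}$ be the inverse of \emph{any} convex combination of the matrices
\[
\Sigma^{(k),1}_{VV},\qquad k\in\{0\}\cup(T_j\setminus T_i),
\]
in which $k=0$ has weight in $[1/4,3/4]$. Define
\begin{align}\label{eq:score}
s_V(i):=\max_{j\in V\setminus\{i\}}\big|\Theta^1_{ii}-\Theta^{ij}_{ii}\big|+\norm{u}_\infty+\norm{u}^2.
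\end{align}

\begin{lemma}\label{lem:score}
Assume \ref{B2} and \ref{B3}. If $i$ is a sink of $V$, then $s_V(i)=0$ and $a_{ji}=-\Theta^1_{ji}/\Theta^1_{ii}$ for all $j\in V\setminus\{i\}$. Otherwise $s_V(i)\ge c\,a(a+\gamma)$.
\end{lemma}

Each term has its own role. Knocking out a child makes $Z_i$ harder to predict, so the first term is at least of order $a^2$. Changing the regime usually moves the coefficient of the last child of $i$ by order $a\gamma$, which the second term detects. This effect can cancel, but then $\norm{u}\gtrsim\gamma$, which the third term detects. This is why no faithfulness assumption is needed.

\section{Statistical guarantees}\label{sec:stat}

\subsection{Estimators}

\paragraph{Decoder, representations and targets.}
This stage uses regime $1$ only and has no tuning parameter. Let $\mathcal X$ be the span of all its observations.
\begin{enumerate}
\item For each $T\subseteq[K]$ whose observations span a hyperplane of $\mathcal X$, take as a \emph{candidate} a nonzero functional on $\mathcal X$ that vanishes on this hyperplane.
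\item Give a candidate $f$ the weight $n(T_f)$, where $T_f$ is the set of environments on all of whose observations $f$ vanishes.
\item Scan the candidates by decreasing weight. Keep each one that is linearly independent of those already kept.
\end{enumerate}
The columns of $\wh B$ are the basis of $\mathcal X$ dual to the kept functionals. We scale them to unit length with first nonzero entry positive, and sort them lexicographically. Put $\wh Z=\wh B^\dagger X$, and let $\wh I(k)$ be the set of $j$ for which $\wh Z_j=0$ on all regime-$1$ observations from environment $k$.

\paragraph{Latent causal graph.}
Compute $m$ from the estimated targets and let $b=\lfloor m/3\rfloor$. Take disjoint batches of $b$ observational samples: $\D_0,\D_1,\D_1'$ from regime $1$ and $\D_2,\D_2'$ from regime $2$. Let $\D_{ij}$ consist of $\D_1$ and the first $b$ regime-$1$ observations, in a fixed order, from environments where $i$ is active and $j$ is targeted. Standardize each coordinate of $\wh Z$ by its root mean square on $\D_0$. For a set $V$ and a batch $\D$ of standardized vectors, put
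\begin{align}\label{eq:thetahat}
\wh\Theta(\D):=(|\D|-|V|)\Big(\sum_{z\in\D}z_Vz_V^T\Big)^{-1}.
\end{align}
Let $\wh u$ be \eqref{eq:u} computed from $\wh\Theta(\D_1)$ and $\wh\Theta(\D_2)$, and let $\wh u'$ be the same vector computed from $\D_1'$ and $\D_2'$. The sample score is
\[
\wh s_V(i):=\max_{j\in V\setminus\{i\}}\big|\wh\Theta(\D_1)_{ii}-\wh\Theta(\D_{ij})_{ii}\big|+\norm{\wh u}_\infty+|\langle\wh u,\wh u'\rangle|.
\]
Given a threshold $\alpha$, start from $V=[d]$ and repeat the following while $|V|\ge2$. Take the smallest $i\in V$ with $\wh s_V(i)\le\alpha$. Declare $j\to i$ for each $j\in V\setminus\{i\}$ with $|\wh\Theta(\D_1)_{ji}|/\wh\Theta(\D_1)_{ii}>\alpha$. Remove $i$ from $V$. The resulting graph is $\wh\gr_\alpha$.

If a step of either stage is undefined, the estimator reports failure. The two stages use $2^K\poly(p,n)$ arithmetic operations, which is polynomial for $K\lesssim\log d$.

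\paragraph{Main result.}
The following statement summarizes Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{thm}[Informal]
Assume \ref{B1}--\ref{B3} with $\psi,\kappa,\Lambda$ bounded. The decoder, the representations and the targets are recovered exactly with probability $1-\delta$ once $m\gtrsim d+\log(1/\delta)$. So is the graph if, in addition,
\[
a\ \gtrsim\ \min\bigg\{\Big(\frac{\log(d/\delta)}{m}\Big)^{1/4},\ \frac1\gamma\Big(\frac{\log(d/\delta)}{m}\Big)^{1/2}\bigg\}.
\]
Random targets in $O(\log d)$ environments achieve $m\asymp n$. With $n$ in place of $m$, these conditions are necessary for graph recovery under every design.
\end{thm}

\subsection{A key tool: Precision matrices of pooled samples}

When $m\asymp d$, the matrix \eqref{eq:thetahat} is not consistent in spectral norm. For a batch that mixes environments, even its entries can have a bias of order $d/m$, which may far exceed the margin $\Delta$. The next lemma shows that this bias amounts to a bounded \emph{reweighting} of the observations. Lemma~\ref{lem:score} holds for all such weights, so we never have to estimate the bias.

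\begin{lemma}\label{lem:pool}
Let $M\in\{b,2b\}$ and let $z_t=F_t\xi_t\in\R^q$, $t\in[M]$, be independent. Here $F_t$ is a fixed matrix, and $\xi_t$ has independent centered coordinates with variance $1$ and $\psi_2$-norm at most $\psi$. Put $\Sigma_t=F_tF_t^T$. Suppose that $z_1,\dots,z_b$ are identically distributed with $\Sigma_1\succeq I/\kappa$, and that $\Sigma_t\preceq\kappa\Lambda I$ for all $t$. Let $L\ge1$ and $b\ge C(\Lambda q+L)$.

There are nonrandom weights $\pi_t\ge1/(2M)$ with $\sum_t\pi_t=1$ for which the following holds. For any fixed $x,y\in\R^q$, with probability at least $1-Ce^{-L}$, the matrix $\wh\Theta=(M-q)(\sum_tz_tz_t^T)^{-1}$ exists, $\norm{\wh\Theta}\le C$, and
\[
\Big|x^T\Big[\wh\Theta-\Big(\sum_t\pi_t\Sigma_t\Big)^{-1}\Big]y\Big|\le C\Lambda^2\sqrt{\frac Lb}\,\norm x\norm y.
\]
\end{lemma}

\subsection{Finite-sample rates}\label{sec:upper}

If the noise has atoms, an active node can equal zero by chance. To tell it apart from a target, we need a few observations from each environment:
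\begin{align}\label{eq:each}
\min_kn_{k,1}\ge C\log(dK/\delta),\quad\text{or the noise has no atoms and }\min_kn_{k,1}\ge1.
\end{align}

\begin{thm}[Exact recovery of the decoder and targets]\label{thm:dec}
Assume \ref{B1} and \eqref{eq:each}. If $m\ge C(d+\log(1/\delta))$, then $B$ and all the sets $I(k)$ are recovered exactly with probability at least $1-\delta$. If the noise has no atoms, $m\ge d$ suffices and the probability is one.
\end{thm}

\begin{thm}[Exact recovery of the latent graph]\label{thm:graph}
Assume \ref{B1}--\ref{B3} and \eqref{eq:each}. There are constants $C_1,C_2$, depending only on $\psi$ and $\kappa$, such that if
\begin{align}\label{eq:main}
\alpha=C_1\Lambda^2\sqrt{\frac{\log(d/\delta)}{m}}\qquad\text{and}\qquad m\ge C_2\bigg(\Lambda d+\frac{\Lambda^4\log(d/\delta)}{a^2(a+\gamma)^2}\bigg),
\end{align}
then $B$, all the sets $I(k)$ and $\gr$ are recovered exactly with probability at least $1-\delta$.
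\end{thm}

Condition \eqref{eq:main} does not involve $p$, the conditioning of $B$, or the degrees of $\gr$. The sample size in the detailed form of \eqref{eq:old} \citep[Theorem 4.7]{lee2026} involves all three, and it has the factor $(\lambda^+/\lambda^-)^6$ where we have $\Lambda^4$.

\begin{remark}\label{rem:drift}
Suppose the noise variances of active nodes may vary with $k$, with \ref{B1} holding for the standardized noise. The proof of Theorem~\ref{thm:dec} is unchanged. For the graph, omit the first term of the score. The other two terms use only $k=0$, and by \eqref{eq:shiftmargin} they have margin $c\gamma\min(a,\gamma)$. The proof of Theorem~\ref{thm:graph} then applies with $\Lambda=1$ and with $\gamma\min(a,\gamma)$ in place of $\Delta$. For $\gamma\ge a$ the rate is the same.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

Fix any constants $\psi\ge2$ and $\kappa,\Lambda\ge100$. For a given design, let $\mathcal M$ be the class of models that satisfy \ref{B1}--\ref{B3}. The decoder is unrestricted.

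\begin{thm}[Lower bounds]\label{thm:lower}
Fix any design, and let it be known to the estimator.
\begin{enumerate}[label=(\alph*)]
\item Suppose an estimator returns a graph isomorphic to $\gr$ with probability at least $1-\delta$ for every Gaussian model in $\mathcal M$. Then
\[
n\ge d\qquad\text{and}\qquad n\ge\frac{\log(1+d/(20\delta))}{18\Delta^2}.
\]
Moreover, for all $i\ne j$, the number of observations in which $i$ or $j$ is active is at least $\log(1+1/(4\delta))/(18\Delta^2)$.
\item Suppose an estimator recovers $B$ exactly with probability at least $1-\delta$ for every Gaussian model in $\mathcal M$. Then every node is targeted in at least $d-1$ observations.
\end{enumerate}
\end{thm}

Call a design \emph{sufficient} if some estimator recovers $B$, the targets and $\gr$ exactly, with probability at least $1-\delta$, throughout $\mathcal M$. In the next result the constants may also depend on $\Lambda$, and in (b) on the bound for $K/\log d$.

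\begin{cor}[Sample complexity]\label{cor:minimax}
Let $n^*$ be as in \eqref{eq:nstar}.
\begin{enumerate}[label=(\alph*)]
\item Let $\delta\ge e^{-d/\log d}$, or restrict $\mathcal M$ to noise without atoms. The smallest total size of a sufficient design is $\asymp n^*$. With probability at least $1-1/d$, this order is attained by $K=\lceil96\log d\rceil$ independent, uniformly random target sets, with half of the samples observational.
\item Let $2\lceil\log_2d\rceil+2\le K\lesssim\log d$ and $\delta\le1/(2d)$. The smallest $n$ for which every strongly separating design with $K$ interventions and equal $n_{k,\ell}$ is sufficient is $\asymp Kn^*$.
\end{enumerate}
The estimator above attains both bounds without knowing the targets.
\end{cor}

\begin{remark}\label{rem:compare}
Part (b) with $\delta=1/(pn)$ is the setting of \citet[Theorem 4.1]{lee2026}. Whenever $a+\gamma\gg\sqrt K/d$, our sample size is of smaller order than \eqref{eq:old}. When $a+\gamma\ll\sqrt K/d$, the bound \eqref{eq:old} falls below our lower bound. The models behind that lower bound have orthonormal decoders, and for $\gamma>0$ they can be given distinct variance ratios. The implicit constant in \eqref{eq:old} must therefore depend on the spacing of these ratios.
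\end{remark}

\section{Discussion}

In the linear knockout model, a logarithmic number of random environments with unknown targets is as informative, up to a constant, as any design with known targets. The sample complexity has two parts. Unmixing the observations costs order $d$. Orienting weak edges costs order $\log(d/\delta)/\Delta^2$, and a second noise regime reduces this order precisely when $\gamma\gg a$.

Exact recovery of $B$ relies on the noiseless mixing in \eqref{eq:model} and on exact rank computations, and the optimal rates under measurement noise remain open. We have also treated $\psi$, $\kappa$ and $\Lambda$ as constants in the lower bounds, and we do not claim that the dependence on them is optimal.

\appendix

\section{Proofs of the population results}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $U=I-A_{VV}$ and $\Omega_\ell=\diag(\sigma_{l,\ell}:l\in V)$. Since $V$ is ancestral, $\Theta^\ell=U\Omega_\ell^{-1}U^T$, and the eigenvalues of this matrix lie in $[1/\kappa,\kappa]$. We have $\sigma_{l,\ell}\le\Sigma^{(0),\ell}_{ll}$ and $1/\sigma_{l,\ell}\le\Theta^\ell_{ll}$, so $\sigma_{l,\ell}\in[1/\kappa,\kappa]$. Hence $I/\kappa\preceq\Theta^1\preceq\kappa UU^T$, and $\norm{Uy}\ge\norm y/\kappa$ for all $y$.

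For $\Sigma\succeq0$ put $\phi(\Sigma)=\inf\{x^T\Sigma x:x_i=1\}$. This function is concave, and it equals $1/(\Sigma^{-1})_{ii}$ when $\Sigma$ is invertible. Suppose $i$ is active in environment $k$, and let $S=V\cap S(k)$. The matrix $\Sigma^{(k),1}_{VV}$ vanishes outside its $S\times S$ block, and that block has inverse $U_{SS}(\Omega_1)_{SS}^{-1}U_{SS}^T$. Thus
\begin{align}\label{eq:phi}
\frac1{\phi(\Sigma^{(k),1}_{VV})}=\frac1{\sigma_{i,1}}+\sum_{l\in V\cap S(k)}\frac{a_{il}^2}{\sigma_{l,1}}.
\end{align}

\emph{Sinks.} If $i$ is a sink, then $U^Te_i=e_i$, so $\Theta^\ell e_i=Ue_i/\sigma_{i,\ell}$. This gives $u=0$ and the formula for $a_{ji}$. By \eqref{eq:phi} and concavity, $1/\Theta^{ij}_{ii}\ge\sigma_{i,1}$. The vector $x=Ue_i$ has $x_i=1$, and $x^TZ_V=\nu_i$ whenever $i$ is active, which gives the reverse inequality. So $\Theta^{ij}_{ii}=1/\sigma_{i,1}=\Theta^1_{ii}$ and $s_V(i)=0$.

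\emph{Other nodes.} Let $j$ be the last child of $i$ in a topological order of $V$, and write $\theta=\Theta^1_{ii}\in[1/\kappa,\kappa]$. For $k\in T_j\setminus T_i$, the right side of \eqref{eq:phi} is at most $\theta-a^2/\kappa$. Hence $\phi(\Sigma^{(k),1}_{VV})\ge1/\theta+a^2/\kappa^3$. These environments have total weight at least $1/4$, so concavity gives $1/\Theta^{ij}_{ii}\ge1/\theta+\epsilon$ with $\epsilon=a^2/(4\kappa^3)$. Therefore
\begin{align}\label{eq:komargin}
\Theta^1_{ii}-\Theta^{ij}_{ii}\ge\frac{\theta^2\epsilon}{1+\theta\epsilon}\ge\frac{a^2}{8\kappa^5}.
\end{align}
Next put $\bar\rho=\Theta^2_{ii}/\theta$. Since $1/\sigma_{l,2}=\rho_l/\sigma_{l,1}$,
\[
u=\theta(\Theta^2-\bar\rho\,\Theta^1)e_i=\theta Uy,\qquad y_l=\frac{(\rho_l-\bar\rho)U_{il}}{\sigma_{l,1}}.
\]
The vector $y$ is supported on $i$ and its children. By the choice of $j$, none of these nodes is a child of $j$, so $(Uy)_j=y_j$. It follows that
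\[
|u_j|\ge\frac{a|\rho_j-\bar\rho|}{\kappa^2},\qquad \norm u\ge\frac{\theta|y_i|}{\kappa}\ge\frac{|\rho_i-\bar\rho|}{\kappa^3}.
\]
By \ref{B3}, at least one of $|\rho_j-\bar\rho|$ and $|\rho_i-\bar\rho|$ is $\gamma/2$ or more. Thus
\begin{align}\label{eq:shiftmargin}
\norm u_\infty+\norm u^2\ge c\gamma\min(a,\gamma).
\end{align}
Add \eqref{eq:komargin} and \eqref{eq:shiftmargin}, and use $a^2+\gamma\min(a,\gamma)\ge a(a+\gamma)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
The observational covariance determines $\col(B)$. By \eqref{eq:null}, a functional $v\ne0$ has zero variance exactly on the environments in $\bigcap_{j\in\supp(v)}T_j$. By strong separation, this set is maximal under inclusion if and only if $v$ is a multiple of some $e_j$. This determines $B$ and the targets, and hence the matrices $\Sigma^{(k),1}$, up to scaling and relabeling. Now take regime $2$ to be a copy of regime $1$. Conditions \ref{B2} and \ref{B3} hold with $\gamma=0$ and some $\kappa,\Lambda,a$, so repeated use of Lemma~\ref{lem:score} determines $\gr$.
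\end{proof}

\section{Proof of Theorem~\ref{thm:dec}}

All observations in this proof come from regime $1$. Call $k\in\{0,\dots,K\}$ \emph{accidental} for $v\in\R^d$ if $\supp(v)\not\subseteq I(k)$ but $v^TZ=0$ for every observation from $k$. Let $\mathcal E$ be the event that
\begin{enumerate}[label=(\roman*)]
\item for every $v$, the set $T$ of environments accidental for $v$ has $n(T)<m$; and
\item no environment is accidental for any $e_j$.
\end{enumerate}

\emph{Step 1: the probability of $\mathcal E$.} If $\supp(v)\not\subseteq I(k)$, then $Y=v^TZ^{(k),1}$ is a nontrivial linear combination of independent noise variables. By \ref{B1}, $\E Y^4\le C(\E Y^2)^2$. The Cauchy--Schwarz inequality then gives $\pr(Y\ne0)\ge c_0$ for some $c_0=c_0(\psi)>0$. So (ii) fails with probability at most $d\sum_ke^{-c_0n_{k,1}}$. Under the first alternative in \eqref{eq:each}, this is at most $\delta/2$.

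For (i), fix $T$ and reveal its $n(T)$ latent vectors one at a time. Let $r_t$ be the dimension of the span of the first $t$ vectors. Call step $t$ \emph{open} if the span of the earlier vectors does not contain the coordinate subspace $\R^{S(k)}$, where $k$ is the environment of step $t$. Openness is determined by the past. At an open step, some $v$ with $\supp(v)\not\subseteq I(k)$ is orthogonal to the earlier vectors, so $r_t=r_{t-1}+1$ with conditional probability at least $c_0$.

Let $O_t$ be the indicator that the first $t$ steps are all open, with $O_0=1$. Then
\[
\E[O_te^{-r_t}]\le(1-c_0/2)\,\E[O_{t-1}e^{-r_{t-1}}].
\]
Since $r_t\le d$, all $n(T)$ steps are open with probability at most $e^{d-c_0n(T)/2}$. If every environment in $T$ is accidental for one vector $v$, then all steps are open: the span stays inside $v^\perp$, which contains none of the subspaces $\R^{S(k)}$, $k\in T$. Hence (i) fails with probability at most
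\[
\sum_{T:\,n(T)\ge m}e^{d-c_0n(T)/2}\le e^{d-c_0m/4}\prod_{k=0}^K\big(1+e^{-c_0n_{k,1}/4}\big)\le e^{d+1-c_0m/4}\le\delta/2.
\]

If the noise has no atoms, then $\pr(Y\ne0)=1$. So almost surely (ii) holds and, for every $T$, every open step raises the dimension. A set of environments accidental for $v$ then has $n(T)\le d-1$. Thus $\pr(\mathcal E)=1$ when $m\ge d$.

\emph{Step 2: the estimator is correct on $\mathcal E$.} Since $n_{0,1}\ge m$, environment $0$ is not accidental for any $v$. Hence $\mathcal X=\col(B)$.

The observations from $T_j$ are orthogonal to $e_j$. If they were also orthogonal to some $v$ with $v_i\ne0$ and $i\ne j$, every environment in $T_j\setminus T_i$ would be accidental for $v$, contrary to (i). So a multiple of $e_j$ is a candidate, and by (ii) its weight is $n(T_j)$.

Now let $v$ be a candidate with $|\supp(v)|\ge2$. Take any $j\in\supp(v)$ and another $i\in\supp(v)$. Each environment on whose observations $v$ vanishes is accidental for $v$ or lies in $T_i\cap T_j$. So the weight of $v$ is strictly less than $n(T_i\cap T_j)+m\le n(T_j)$. Thus $v$ is scanned after a multiple of every $e_j$ with $j\in\supp(v)$. At that point all these $e_j$ lie in the span of the kept functionals, and $v$ is rejected.

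The kept functionals are therefore multiples of $e_1,\dots,e_d$. Their dual basis consists of multiples of the columns of $B$, and (ii) shows that the targets are correct. \qed

\section{Proof of Lemma~\ref{lem:pool}}

By homogeneity and polarization, it suffices to treat $x=y$ with $\norm x=1$. Let $\Gamma=\sum_tz_tz_t^T$ and $R=(I+\Gamma)^{-1}$. Let $R_t$ and $R_{ts}$ be the same inverse with term $t$, or terms $t$ and $s$, omitted from $\Gamma$.

We use two standard facts. First, for fixed $w$ we have $\norm{w^Tz_t}_{\psi_2}\le C(w^T\Sigma_tw)^{1/2}\le C\sqrt\Lambda\norm w$ \citep[Proposition 2.6.1]{vershynin2018}. Second, consider an $N\times q$ matrix with independent, centered, isotropic rows of bounded $\psi_2$-norm. Its smallest singular value is at least $\sqrt N-C(\sqrt q+h)$ with probability at least $1-2e^{-h^2}$ \citep[Theorem 4.6.1]{vershynin2018}.

Apply the second fact to the rows $\Sigma_1^{-1/2}z_t$, $t\le b$, with $h=c\sqrt b$. With up to two fixed terms omitted, we get $\Gamma\succeq bI/(4\kappa)$ with probability at least $1-2e^{-cb}$. Each $R_\bullet\in\{R,R_t,R_{ts}\}$ always has norm at most $1$. Consequently, for fixed $w$,
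\begin{align}\label{eq:res}
\pr\big(\norm{R_\bullet}>4\kappa/b\big)\le2e^{-cb},\qquad \E\norm{R_\bullet}^4\le \frac C{b^4},\qquad \big(\E|w^TR_tz_t|^4\big)^{1/4}\le \frac{C\sqrt\Lambda\norm w}b.
\end{align}
With $Q_t=z_t^TR_tz_t\ge0$, the Sherman--Morrison formula gives
\begin{align}\label{eq:sm}
R_t-R=\frac{R_tz_tz_t^TR_t}{1+Q_t},\qquad Rz_t=\frac{R_tz_t}{1+Q_t}.
\end{align}

\emph{Step 1: the weights.} We have $\E Q_t=\E\tr(\Sigma_tR_t)\le C\Lambda q/b\le1$. Put
\[
w_t=\frac1{1+\E Q_t}\in[\tfrac12,1],\qquad \varepsilon_t=\frac1{1+Q_t}-w_t,\qquad W=\sum_tw_t,\qquad\pi_t=\frac{w_t}W\ge\frac1{2M}.
\]
Given $R_t$, the variable $Q_t$ is a quadratic form in the independent coordinates of $\xi_t$. Its conditional variance is at most $C\norm{F_t^TR_tF_t}_F^2\le Cq\Lambda^2\norm{R_t}^2$, and its conditional mean is $\tr(\Sigma_tR_t)$. The matrix $R_{ts}-R_t$ has rank at most one and lies between $0$ and $R_{ts}$. Hence $|\tr(\Sigma_t(R_{ts}-R_t))|\le\kappa\Lambda\norm{R_{ts}}$. Since $R_{ts}$ does not depend on $z_s$, the Efron--Stein inequality gives
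\[
\var\tr(\Sigma_tR_t)\le\sum_{s\ne t}\kappa^2\Lambda^2\,\E\norm{R_{ts}}^2\le C\Lambda^2/b.
\]
As $|\varepsilon_t|\le|Q_t-\E Q_t|$, we conclude that
\begin{align}\label{eq:eps}
\E\varepsilon_t^2\le\var Q_t\le C\Lambda^2/b.
\end{align}
By \eqref{eq:sm}, $q-\tr R=\tr(R\Gamma)=M-\sum_t(w_t+\varepsilon_t)$. Taking expectations yields
\begin{align}\label{eq:W}
|W-(M-q)|\le C\Lambda\sqrt b.
\end{align}

\emph{Step 2: the mean.} Let $H=\sum_tw_t\Sigma_t\succeq bI/(2\kappa)$ and $g=H^{-1}x$, so that $\norm g\le C/b$. The identity $I=R+R\Gamma$, together with \eqref{eq:sm} and the independence of $R_t$ and $z_t$, gives
\[
x^Tg=\E[x^TRg]+\sum_t\E\big[\varepsilon_t(x^TR_tz_t)(z_t^Tg)\big]+\sum_tw_t\E[x^TR_t\Sigma_tg].
\]
The first term is at most $C/b^2$ in absolute value. By H\"older's inequality, \eqref{eq:res} and \eqref{eq:eps}, each term of the first sum is at most $C\Lambda^2b^{-5/2}$ in absolute value. Replacing $R_t$ by $R$ in the second sum changes each term by at most
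\[
\E\big|(x^TR_tz_t)(z_t^TR_t\Sigma_tg)\big|\le C\Lambda b^{-2}\norm{\Sigma_tg}\le C\Lambda^2b^{-3}.
\]
After this replacement the second sum equals $\E[x^TRHg]=\E[x^TRx]$. Therefore
\begin{align}\label{eq:mean}
\big|\E[x^TRx]-x^TH^{-1}x\big|\le C\Lambda^2b^{-3/2}.
\end{align}

\emph{Step 3: the fluctuation.} Let $\E_t$ denote expectation given $z_1,\dots,z_t$, and let $Y_t=x^T(R_t-R)x$. Then $0\le Y_t\le\min\{1,(x^TR_tz_t)^2\}$, and
\[
x^TRx-\E[x^TRx]=-\sum_t(\E_t-\E_{t-1})Y_t.
\]
Let $Y_t'=Y_t\mathbf 1\{\norm{R_t}\le4\kappa/b\}$ and $D_t=(\E_t-\E_{t-1})Y_t'$. Condition on all $z_s$ with $s\neq t$ and use the sub-Gaussian moment bounds for $z_t$. This gives $\E_{t-1}|D_t|^r\le r!\beta^r$ for all integers $r\ge2$, where $\beta=C\Lambda/b^2$. Hence $\E_{t-1}e^{\lambda D_t}\le e^{2\lambda^2\beta^2}$ for $|\lambda|\le1/(2\beta)$. Chernoff's bound with $\lambda=\pm\beta^{-1}\sqrt{L/M}$ shows that $|\sum_tD_t|\le3\beta\sqrt{ML}$ with probability at least $1-2e^{-L}$.

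By \eqref{eq:res}, the remainder $\sum_t(\E_t-\E_{t-1})(Y_t-Y_t')$ has expected absolute value at most $8be^{-cb}$. Its absolute value therefore exceeds $b^{-2}$ with probability at most $8b^3e^{-cb}\le Ce^{-L}$. So with probability at least $1-Ce^{-L}$,
\begin{align}\label{eq:fluct}
\big|x^TRx-\E[x^TRx]\big|\le C\Lambda\sqrt L\,b^{-3/2}.
\end{align}

\emph{Step 4: conclusion.} On the event $\Gamma\succeq bI/(4\kappa)$ we have $\norm{\wh\Theta}\le8\kappa$ and $\norm{\Gamma^{-1}-R}=\norm{\Gamma^{-1}R}\le C/b^2$. With \eqref{eq:mean} and \eqref{eq:fluct}, this gives
\[
\big|x^T\wh\Theta x-(M-q)x^TH^{-1}x\big|\le C\Lambda^2\sqrt{L/b}.
\]
By \eqref{eq:W}, replacing $M-q$ by $W$ adds at most $C\Lambda/\sqrt b$. Finally, $WH^{-1}=(\sum_t\pi_t\Sigma_t)^{-1}$. \qed

\section{Proof of Theorem~\ref{thm:graph}}

\emph{Step 1: reduction.} By Theorem~\ref{thm:dec}, the first stage is correct with probability at least $1-\delta/2$. Our normalization makes its correct output nonrandom. It therefore suffices to show that the second stage, run with this nonrandom decoder and the true targets, fails with probability at most $\delta/2$. No independence between the stages is needed. Relabel the nodes and change signs to match this decoder, which preserves \ref{B1}--\ref{B3}.

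The standardized coordinates are $Z_j/\tau_j$, where $\tau_j$ is the root mean square of $Z_j$ on $\D_0$. By Bernstein's inequality, all $\tau_j^2$ lie in $[1/(2\kappa),2\kappa]$ except with probability $2de^{-cb}\le\delta/4$. Condition on such a batch $\D_0$. The remaining standardized data follow \eqref{eq:sem} with weights $a_{ij}\tau_i/\tau_j$. They satisfy \ref{B1}--\ref{B3} with the same $\psi,\Lambda,\gamma$, with $2\kappa^2$ in place of $\kappa$, and with $a/(2\kappa)$ in place of $a$. Population quantities below refer to this model.

\emph{Step 2: accuracy of the scores.} Let $V_d=[d]$, and obtain $V_{q-1}$ from $V_q$ by removing its smallest sink. These sets are ancestral and nonrandom. Put $L=C\log(d/\delta)$ and $\eta=\Lambda^2\sqrt{L/b}$. Condition \eqref{eq:main} ensures that Lemma~\ref{lem:pool} applies to every batch restricted to every $V_q$.

Fix $V=V_q$ with $q\ge2$, and fix $i\in V$. For $\D_\ell$ and $\D_\ell'$, the matrix $(\sum_t\pi_t\Sigma_t)^{-1}$ in the lemma is $\Theta^\ell$. Each half of $\D_{ij}$ has total weight at least $1/4$, so for this batch the matrix is an admissible choice of $\Theta^{ij}$. Define $s_V(i)$ with these choices.

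For fixed $x$, apply the lemma to the four bilinear forms that make up $x^T\wh u$. With probability at least $1-Ce^{-L}$,
\[
\norm{\wh u}\le C,\qquad|x^T(\wh u-u)|\le C\eta\norm x.
\]
The same holds for $\wh u'$, and $\norm u\le C$. Taking $x=e_j$ for each $j$ controls $\norm{\wh u-u}_\infty$. For the last term of the score, write
\[
\langle\wh u,\wh u'\rangle-\norm u^2=\langle\wh u-u,\wh u'\rangle+\langle u,\wh u'-u\rangle.
\]
In the first inner product, condition on $\wh u'$, which is independent of $\wh u$, and take $x=\wh u'$. In the second, take $x=u$. Both are at most $C\eta$ in absolute value. The lemma also controls $\wh\Theta(\D_{ij})_{ii}$ and the entries of $\wh\Theta(\D_1)$ to within $C\eta$.

Over all $V_q$, $i$ and $j$, we have used $O(d^3)$ events. Thus, for a suitable $C_1$ and all large $C_2$, the following holds with probability at least $1-\delta/4$ for all $V=V_q$ with $q\ge2$ and all $i\ne j$ in $V$:
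\begin{align}\label{eq:good}
|\wh s_V(i)-s_V(i)|\le\alpha,\qquad\bigg|\frac{\wh\Theta(\D_1)_{ji}}{\wh\Theta(\D_1)_{ii}}-\frac{\Theta^1_{ji}}{\Theta^1_{ii}}\bigg|\le\alpha.
\end{align}
The second bound uses $\Theta^1_{ii}\ge c$ and the fact that $\eta$ is small under \eqref{eq:main}.

\emph{Step 3: removing sinks.} By \eqref{eq:main}, $\alpha\le C_1\Delta/\sqrt{C_2}$, and $\Delta\le a$. For large $C_2$, the number $2\alpha$ is therefore below both the margin in Lemma~\ref{lem:score} and $a/(2\kappa)$. On \eqref{eq:good}, the nodes with $\wh s_{V_q}(i)\le\alpha$ are exactly the sinks of $V_q$, and the parents of each sink are found correctly. By induction the algorithm visits $V_d,\dots,V_1$ and returns $\gr$. \qed

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All the models below are Gaussian, with $\norm A\le1/\sqrt2$ and noise variances in $[3/4,3/2]$. Under any design they satisfy $\Sigma^{(k),\ell}\preceq18I$ and $\Sigma^{(0),\ell}\succeq I/4$, so \ref{B1} and \ref{B2} hold. We take $p=d$; for larger $p$, add zero rows to $B$.

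\emph{Part (a): the bounds involving $\Delta$.} Let $B=I$. On a triple $(i,j,l)$ consider two models, with all edge weights equal to $a$:
\begin{align*}
&\text{the chain } i\to j\to l,&&(\sigma_{i,2},\sigma_{j,2},\sigma_{l,2})=(1,1-a^2,1),\\
&\text{the fork } i\leftarrow j\to l,&&(\sigma_{i,2},\sigma_{j,2},\sigma_{l,2})=(1-a^2,1,1).
\end{align*}
In both, take $\rho_j=1+\gamma$ and $\rho_i=\rho_l=1$, so that \ref{B3} holds. The conditional law of $Z_l$ given $(Z_i,Z_j)$ is the same in the two models.

Fix one observation. Let $P$ and $P'$ be the covariances of the active part of $(Z_i,Z_j)$ under the chain and the fork. If both nodes are active, then $P=P'$ in regime $2$. In regime $1$,
\[
P=\begin{pmatrix}1&a\\a&1+\gamma(1-a^2)\end{pmatrix}\succeq\frac I2,\qquad P'-P=\gamma\begin{pmatrix}a^2&a\\a&a^2\end{pmatrix}.
\]
If exactly one of the nodes is active, then $P'/P=(1-a^2)^{\pm1}$. If neither is active, the likelihood ratio is $1$. So each of the at most two eigenvalues $\lambda$ of $P^{-1}P'$ satisfies
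\[
|\lambda-1|\le\max\{3a\gamma,4a^2/3\}\le\min\{3\Delta,3/4\}.
\]
By Gaussian integration, the second moment of the likelihood ratio under the chain is
\[
\prod_\lambda\big(1-(\lambda-1)^2\big)^{-1/2}\le\exp\Big(\sum_\lambda(\lambda-1)^2\Big)\le e^{18\Delta^2}.
\]

Take $J$ disjoint triples and leave the other nodes isolated with unit variances. Let $\pr_0$ be the law of the data when every triple is a chain, and $\pr_h$ the law when triple $h$ alone is a fork. The likelihood ratios $\mathcal L_h=d\pr_h/d\pr_0$ depend on disjoint triples, so they are independent under $\pr_0$. Their average $\bar{\mathcal L}$ has mean $1$ and variance at most $(e^{18n\Delta^2}-1)/J$.

Let $E$ be the event that the output is not isomorphic to the graph of $\pr_0$. A graph containing a fork is not isomorphic to that graph. Hence $\pr_0(E)\le\delta$, while $\pr_h(E)\ge1-\delta$ for every $h\in[J]$. By Cauchy--Schwarz,
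\[
\frac12\le1-2\delta\le\E_{\pr_0}\big[(\bar{\mathcal L}-1)\mathbf 1_E\big]\le\sqrt{\delta\,(e^{18n\Delta^2}-1)/J}.
\]
Thus $18n\Delta^2\ge\log(1+J/(4\delta))$. Taking $J=\lfloor d/3\rfloor\ge d/5$ gives the bound on $n$. For the bound on a given pair $i,j$, take $J=1$ and note that only observations in which $i$ or $j$ is active contribute to the second moment.

For Remark~\ref{rem:compare}, let $\gamma>0$. Multiply the regime-$1$ variances in each triple by a common factor slightly above $1$, then slightly decrease that of its third node, and perturb those of the isolated nodes. Generic choices make all the ratios distinct, preserve \ref{B1}--\ref{B3}, and leave the eigenvalues $\lambda$ unchanged.

\emph{Part (a): the bound $n\ge d$.} Suppose $n<d$. Start from the empty graph with unit variances, and let $\mathbf z_l\in\R^n$ list the values of $Z_l$ over all observations. These vectors are independent. Each $\mathbf z_l$ is standard Gaussian on the coordinate subspace $\mathcal A_l\subseteq\R^n$ of the observations in which $l$ is active.

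Since $n<d$, some $j$ satisfies $\mathbf z_j\in\mathcal F:=\operatorname{span}\{\mathbf z_l:l\ne j\}$ with positive probability. Every subfamily of the $\mathbf z_l$ has almost surely constant rank, because its minors are polynomials in independent Gaussians. So this probability is one. As $\mathbf z_j$ is independent of $\mathcal F$, it follows that $\mathcal A_j\subseteq\mathcal F$ almost surely.

Now set $\sigma_{j,1}=1+\gamma$, and compare the empty graph with the graph that has one edge $i\to j$ of weight $a$. Both satisfy \ref{B3}. Generate both from the same noise. They share the vectors $\mathbf z_l$ for $l\ne j$, and their two versions of $\mathbf z_j$ lie in $\mathcal A_j\subseteq\mathcal F$. In both models use the random invertible decoder
\begin{align}\label{eq:shear}
X_l=Z_l\quad(l\ne j),\qquad X_j=Z_j+t\sum_{l\ne j}g_lZ_l,
\end{align}
where $g$ is standard Gaussian in $\R^{d-1}$ and independent of the noise. Given the noise, the vector of values of $X_j$ is Gaussian with covariance $t^2\sum_{l\ne j}\mathbf z_l\mathbf z_l^T$. The range of this matrix is $\mathcal F$, and the two means differ by an element of $\mathcal F$. So the conditional total variation distance tends to $0$ as $t\to\infty$. By dominated convergence, so does the distance between the two laws of the data. But the assumed estimator forces this distance to be at least $1-2\delta\ge1/2$, a contradiction.

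\emph{Part (b).} Suppose $j$ is targeted in fewer than $d-1$ observations. Use the empty graph with unit variances and the decoder \eqref{eq:shear} with $t=1$. Distinct values of $g$ give decoders that differ even up to scaling and permutation of the columns.

Condition on the observed values of $Z_l$, $l\ne j$, which are independent of $g$. The rest of the data is a linear function of the standard Gaussian vector $(g,\mathbf z_j)\in\R^{d-1}\times\mathcal A_j$. The kernel of this function contains a vector with nonzero $g$-component. Indeed, choose $g\ne0$ with $\sum_{l\ne j}g_lZ_l=0$ in every observation that targets $j$, and choose $\mathbf z_j$ to cancel this sum in the other observations. The conditional law of $g$ given the data is therefore Gaussian and not a point mass, so it has no atoms. Averaged over $g$, the probability of exact recovery is zero, a contradiction.
\end{proof}

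\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
(a) Since $d/\delta\ge12$, we have $\log(1+d/(20\delta))\gtrsim\log(d/\delta)$. The lower bound then follows from Theorem~\ref{thm:lower}(a).

For uniformly random target sets, $|T_j\setminus T_i|$ is binomial with parameters $K$ and $1/4$. By Chernoff's bound it is below $K/8$ with probability at most $e^{-K/32}\le d^{-3}$. So with probability at least $1-1/d$ it is at least $K/8$ for all $i\ne j$. Take $n_{0,1}=n_{0,2}=n/4$ and $n_{k,1}=n/(2K)$ for $k\ge1$, where $n$ is the least multiple of $4K$ above $Cn^*$. Then $n\asymp n^*$ and $m\ge n/16$. Condition \eqref{eq:each} holds at once for noise without atoms. It also holds when $\delta\ge e^{-d/\log d}$, since then $K\log(dK/\delta)\lesssim d$. Theorem~\ref{thm:graph} applies.

(b) Let $N=n/(2K+2)$ be the common sample size. Strong separation gives $m\ge N$, so $N\ge Cn^*$ implies both \eqref{eq:each} and the condition on $m$ in \eqref{eq:main}.

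For the converse, write the $d$ nodes as distinct binary strings of length $\lceil\log_2d\rceil$. For each position and each digit, form the set of nodes that have this digit in this position. These $2\lceil\log_2d\rceil$ \emph{digit sets} are strongly separating. Fix $i\ne j$ and consider two designs. In the first, delete $j$ from every digit set and add the target set $\{j\}$. In the second, add $i$ and $j$ to every digit set, and add the target sets $[d]\setminus\{i\}$ and $[d]\setminus\{j\}$. Repeat modified digit sets until there are $K$ environments. Both designs are strongly separating.

In the first design $j$ is targeted in $2N$ observations, so Theorem~\ref{thm:lower}(b) gives $2N\ge d-1$. In the second, $i$ or $j$ is active in $6N$ observations, so Theorem~\ref{thm:lower}(a) gives $6N\ge\log(1+1/(4\delta))/(18\Delta^2)$. Since $\delta\le1/(2d)$, these two bounds give $N\gtrsim n^*$.
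\end{proof}

\end{document}
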